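# Information Criteria Based on Indirect Inference Are Inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an information criterion chooses between the unit root model and an unrestricted autoregression, replacing OLS by the indirect inference estimator lowers one error probability and raises the other. This paper asks whether that trade-off is efficient, and shows that it is not. In the Gaussian model with unknown variance, for every sufficiently large sample size $n$ and every penalty up to a fixed fraction of $n$, the resulting rule is inadmissible. Another rule selects a true unit root model exactly as often, and selects the correct model strictly more often at every other value of the root, explosive or stationary. AIC, BIC and HQIC are all covered. For AIC the gain persists in the local-to-unity limit, without normality. No OLS criterion delivers this limiting improvement. The results hold for a class of analytic bias corrections. The proof reflects a hypothetical prior across the two boundaries of the selection region and shows that it must have a negative atom.

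## 1 Introduction

An information criterion can be evaluated at any estimator of the candidate model. Near a unit root the OLS estimator of the autoregressive coefficient is biased downward, so a bias-corrected estimator is a natural choice. Tao and Yu (2017) studied AIC, BIC and HQIC evaluated at the indirect inference estimator, and found a trade-off. In their simulations with $n=1000$, indirect inference raises the frequency with which AIC finds a true unit root from 82% to 88%. It lowers the frequency with which AIC detects the root $1+1/n$ from 34% to 11%.

Such figures do not rank the two procedures, since a larger penalty moves both frequencies in the same directions. Indirect inference might just select a more conservative point on the efficient frontier. We ask whether it does. Can a criterion based on indirect inference be improved at all parameter values at once?

Three results are obtained. First, it can. The result concerns exact probabilities, so it applies to BIC and HQIC, whose local limits are degenerate. Second, when the penalty converges to a positive constant, the improvement does not vanish as $n\to\infty$. Third, this improvement cannot be had by returning to OLS and adjusting the penalty. If the two criteria have the same limiting error probability under the unit root, indirect inference is the better one against all sufficiently distant local alternatives.

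Section 2 sets out the problem and discusses related work. Section 3 treats a general class of bias corrections, and Section 4 treats indirect inference. Section 5 concludes. Proofs are in the appendix. Throughout, $C$ denotes a constant that may change from line to line.

## 2 Models, Selection Rules and A Literature Review

The data follow
$$X_t=\rho X_{t-1}+u_t,\qquad t=1,\dots,n,$$
with $u_t$ iid $(0,\sigma^2)$. We write $\rho=1+c/n$ with $c\in\mathbb R$. The unit root (UR) model has $c=0$ and parameter count $k=0$. The competing model has $c\ne0$ and $k=1$. Define
$$Q=\sum_{t=1}^n(\Delta X_t)^2,\qquad S_n=\frac1Q\sum_{t=1}^nX_{t-1}\Delta X_t,\qquad H_n=\frac1{nQ}\sum_{t=1}^nX_{t-1}^2 .$$
The OLS estimator satisfies $n(\hat\rho-1)=S_n/H_n$. We consider corrected estimators of the form $n(\tilde\rho-1)=f_n(S_n/H_n)$. With penalty $p_n$, the criteria for the two models are
$$IC_0=\log\frac Qn,\qquad IC_1=\log\Big\{\frac1n\sum_{t=1}^n(X_t-\tilde\rho X_{t-1})^2\Big\}+\frac{p_n}n .$$
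The choices $p_n=2$, $\log n$ and $2\log\log n$ give AIC, BIC and HQIC. Let $\tilde k_{IC}=1\{IC_1<IC_0\}$. Expanding the square shows that
$$\tilde k_{IC}=1\{H_n\,q_n(S_n/H_n)>n\kappa\},\qquad q_n(x)=x^2-(f_n(x)-x)^2,\qquad \kappa=1-e^{-p_n/n}.\tag{2.1}$$

For indirect inference, $f_n=h_n^{-1}$. The binding function $h_n(c)$ is the mean of $n(\hat\rho-1)$ under normal errors with $X_0=0$. Its limit, studied by Phillips (2012), is
$$h(c)=c+g(c),\qquad g(c)=E\Big[\int_0^1J_c\,dB\Big/\int_0^1J_c^2\Big],$$
where $B$ is a standard Brownian motion and $J_c(r)=\int_0^re^{c(r-s)}dB(s)$.

A *selection rule* is a function of the data with values in $[0,1]$, giving the probability of choosing $k=1$. It is *inadmissible* if another rule selects the correct model with at least the same probability at every parameter value, and with a larger probability at some value.

Indirect inference is due to Smith (1993) and Gouriéroux, Monfort and Renault (1993). Related corrections are discussed by MacKinnon and Smith (1998). Phillips (2008) used information criteria to separate the UR model from stationary models. Tao and Yu (2017) obtained limiting selection probabilities under explosive models, for both OLS and indirect inference. The last two papers describe the performance of given rules and do not address admissibility.

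Admissibility of tests has a separate literature. Birnbaum (1955) related it to convexity of the acceptance region in exponential families. Brown and Marden (1989) characterized limits of Bayes tests of a simple hypothesis. The closest work is Ploberger (2004, 2008), who gave a complete class for locally asymptotically quadratic likelihoods and reported asymptotic inadmissibility of some classical unit root and cointegration tests. A local limit argument cannot show that BIC or HQIC is inadmissible. Their local limit always selects the UR model, and that rule is admissible.

Our Lemma A.1 is a variant of these complete class arguments. The new step is to prove that the rule (2.1) lies outside the class. For this we borrow from the method of mixtures and the method of images (Robbins and Siegmund, 1970; Lerche, 1986). It is classical that two straight boundaries generate images of alternating sign (Anderson, 1960). Our boundaries are curved and the exact likelihood ratio is not a heat kernel, so we use Schwarz reflection in an analytic curve (Davis, 1974).

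## 3 Properties Based on a Bias-Corrected Estimator

**Assumption 1 (BC).**

(i) The functions $f_n$ (for large $n$) and $f$ are real analytic on $\mathbb R$. Moreover $f_n\to f$ and $f_n'\to f'$ uniformly on bounded sets.

(ii) The function $q(x)=x^2-(f(x)-x)^2$ has exactly two real zeros $x_-<0<x_+$, and both are simple.

(iii) For some $K$ and all large $n$, $|f_n(x)-x|\le|x|/2$ whenever $|x|\ge K$.

Part (ii) implies $f(0)\neq0$, so the correction moves an estimate that equals one. Any correction $f_n(x)=x+\beta+\beta'x/n$ with $\beta\ne0$ satisfies the assumption, with $q(x)=x^2-\beta^2$. The familiar estimator $(1+2/n)\hat\rho$ is an example.

**Theorem 3.1.** *Let Assumption 1 hold, let $X_0=0$, and let $u_t$ be iid $\mathcal N(0,\sigma^2)$ with $\sigma$ unknown. There are $n_0$ and $\varepsilon_0>0$ with the following property. If $n\ge n_0$ and $0<p_n\le\varepsilon_0n$, there is a rule $\varphi^*(S_n,H_n)$ such that, for every $\sigma>0$,*

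1. *when $\rho=1$, $\ E\varphi^*=P\{\tilde k_{IC}=1\}$;*
2. *when $\rho\ne1$, $\ E\varphi^*>P\{\tilde k_{IC}=1\}$.*

**Remark 3.2.** The reason is as follows. If no improvement existed, the boundary of the selection region would be a curve of indifference for a generalized prior. This prior can be written as a signed measure whose only negative part is an atom at $c=0$. The boundary has a stationary branch and an explosive branch. Reflection in the first turns the negative atom at $0$ into a positive atom near $2x_-$. Reflection in the second turns that atom into a negative one near $2x_+-2x_-$, where a prior cannot have negative mass.

**Remark 3.3.** The rule $\varphi^*$ differs from the criterion only on two discs in the $(S_n,H_n)$ plane, which may be arbitrarily small. Its gain against explosive roots is not obtained at the expense of stationary roots.

The same argument applies to selection by thresholding the estimate, with no requirement that $n$ be large.

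**Proposition 3.4.** *In the Gaussian model of Theorem 3.1, let $n\ge3$ and let $x_-<0<x_+$ be any two numbers. Both conclusions of that theorem hold with $\tilde k_{IC}$ replaced by $1\{n(\hat\rho-1)\notin[x_-,x_+]\}$.*

This covers the two-sided Dickey–Fuller coefficient test with critical values of opposite signs. It therefore also covers the equivalent test based on any increasing transformation of $\hat\rho$.

We now drop normality and allow the recent past and distant past initializations of Tao and Yu (2017).

**Assumption 2 (IN).** Either $X_0=0$, in which case we set $\tau=0$, or $X_0=\sum_{j=0}^{\ell_n}u_{-j}$ with $\ell_n/n\to\tau\in[0,\infty)$.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold and let $p_n\to p\in(0,\infty)$. There is a function $\varphi^*$ with values in $[0,1]$, depending only on $f$, $p$ and $\tau$, such that*

1. *when $\rho=1$, $\ \lim_n E\varphi^*(S_n,H_n)=\lim_nP\{\tilde k_{IC}=1\}$;*
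2. *when $\rho=1+c/n$ with any fixed $c\ne0$, $\ \lim_n E\varphi^*(S_n,H_n)>\lim_nP\{\tilde k_{IC}=1\}$.*

**Remark 3.6.** A convexity argument would not give this result. When $f(x)=x+\beta$, the limiting rule selects the UR model on $\{|S|\le(pH+\beta^2H^2)^{1/2}\}$, which is a convex set.

## 4 Properties Based on the Indirect Inference Estimator

**Theorem 4.1.** *The functions $h_n$, $n\ge20$, and $h$ are real analytic bijections of $\mathbb R$ with positive derivatives. Their inverses satisfy Assumption 1. Consequently, for criteria based on the indirect inference estimator,*

1. *AIC, BIC and HQIC are inadmissible in the sense of Theorem 3.1 for all sufficiently large $n$;*
2. *AIC is asymptotically inadmissible in the sense of Theorem 3.5.*

**Remark 4.2.** Here $q(h(c))=c\,(2h(c)-c)$. The delicate point is that $h$ crosses the line $c/2$ exactly once, and transversally. The appendix proves this by explicit inequalities.

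Since $q_n(x)\le x^2$, indirect inference selects $k=1$ only if OLS with the same penalty does. One might therefore expect OLS with a larger penalty to be a dominating rule. The next result shows otherwise.

**Proposition 4.3.** *Let Assumption 2 hold. Let $\breve k$ be the indirect inference criterion with constant penalty $p>0$, and let $\hat k$ be the OLS criterion with constant penalty $p'>0$.*

1. *When $p'\le p$ and $\rho=1$, $\ \lim_nP\{\breve k=0\}>\lim_nP\{\hat k=0\}$.*
2. *When $p'>p$ and $\rho=1+c/n$ with $|c|$ sufficiently large, $\ \lim_nP\{\breve k=1\}>\lim_nP\{\hat k=1\}$.*

**Remark 4.4.** Equal limiting error probabilities under the UR model require $p'>p$. On that footing indirect inference outperforms OLS against strongly explosive local alternatives. This reverses the ordering found by Tao and Yu (2017) at equal penalties.

## 5 Conclusion

Evaluating an information criterion at the indirect inference estimator produces a rule that can be improved at every alternative, at no cost under the unit root. The same is true of simple additive corrections. The cause is the pair of analytic boundaries that the correction creates, which no prior can generate together.

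Two questions remain open. Our proofs establish the existence of a better rule but do not measure the gain, which may be numerically small. They also use both boundaries, so they do not decide whether the rule becomes admissible against explosive alternatives alone once it is restricted to estimates above one.

## Appendix

### A. Two Lemmas

Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification. Fix $w\in C^2(\mathbb R)$ with $w(0)=0$, $w''(0)>0$ and $w>0$ elsewhere. Fix a continuous, compactly supported $\chi$ equal to one on $[-1,1]$. Let $\mathcal F$ be the space of complex $C^2$ functions $F$ for which $F/w$ has a finite limit as $|c|\to\infty$. For $F\in\mathcal F$, the function
$$F^\#(c)=\frac{F(c)-\chi(c)\{F(0)+cF'(0)\}}{w(c)}$$
extends continuously to $\bar{\mathbb R}$, with $F^\#(0)=F''(0)/w''(0)$. A *Bayes functional* is a map
$$\Lambda F=aF(0)+bF'(0)+\int_{\bar{\mathbb R}}F^\#d\nu ,$$
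where $a,b$ are real, $\nu$ is a finite nonnegative measure, and $(a,b,\nu)\ne0$.

**Lemma A.1.** *Let $\mathcal D\subset\mathcal F$ be a convex set of real functions with $\sup_{\Delta\in\mathcal D}\|\Delta^\#\|_\infty<\infty$. Suppose $\{(\Delta(0),\Delta'(0)):\Delta\in\mathcal D\}$ has an interior point. Then either some $\Delta\in\mathcal D$ has $\Delta(0)=0$ and $\Delta(c)>0$ for all $c\neq0$, or some Bayes functional is nonpositive on $\mathcal D$.*

*Proof.* Consider the triples $(\Delta(0),\Delta'(0),G)$ with $\Delta\in\mathcal D$, $G\in C(\bar{\mathbb R})$ and $G<\Delta^\#$ everywhere. They form a convex subset of $\mathbb R^2\times C(\bar{\mathbb R})$ with nonempty interior. If this set contains the origin, the corresponding $\Delta$ equals $w\Delta^\#$ with $\Delta^\#>0$, which is the first alternative.

Otherwise the Hahn–Banach and Riesz theorems give a nonzero $(a,b,\nu)$, with $\nu$ a finite signed measure, such that $a\Delta(0)+b\Delta'(0)+\int G\,d\nu\le0$ on the set. Since $G$ can be decreased at will, $\nu\ge0$. Now let $G\uparrow\Delta^\#$. ∎

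**Lemma A.2.** *Let $\Lambda$ be a Bayes functional and let $I=[-\delta,\delta]$ with $0<\delta\le1$. Suppose $F_j\in\mathcal F$ satisfy $\Lambda F_j=0$ and the following conditions.*

*(a) $F_j(0)=1$, and $F_j(c)\to0$ for $c\in I\setminus\{0\}$.*

*(b) $|F_j|\le Cw$ off $I$. On $I$, $|F_j|\le G_j$, where $G_j(0)=1$ and $(G_j)$ is bounded in $C^2(I)$.*

*(c) $|F_j'(0)|\to\infty$ and $\operatorname{Re}F_j''(0)\to-\infty$.*

*Then*
$$\Lambda F=\int_{\mathbb R}F\,d\mu+\nu\{\infty\}F^\#(\infty),\qquad F\in\mathcal F,\tag{A.1}$$
*where $\mu$ is a locally finite signed measure that is nonnegative on $\mathbb R\setminus\{0\}$ and integrates $w$. Moreover $\mu$ and $\nu\{\infty\}$ are not both zero.*

*Proof.* The function $N_j=G_j-\operatorname{Re}F_j$ is nonnegative on $I$ and vanishes at $0$. Hence $N_j'(0)=0$, and $\operatorname{Re}F_j'(0)=G_j'(0)$ is bounded. It follows that $(\operatorname{Re}F_j)^\#$ is uniformly bounded off $I$. On $I$ it equals $-N_j/w$ plus a uniformly bounded function. From $\operatorname{Re}\Lambda F_j=0$ we get
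$$\sup_j\int_I(N_j/w)\,d\nu<\infty .$$
At $0$ the integrand is $N_j''(0)/w''(0)\to\infty$, so $\nu\{0\}=0$. On a fixed punctured neighbourhood of $0$ we have $\liminf_jN_j\ge1/2$. By Fatou's lemma, $d\nu/w$ has finite mass there.

The terms of $F^\#$ can now be integrated separately. This gives (A.1) with an extra term $b'F'(0)$, where $\mu$ is $d\nu/w$ plus a real multiple of the point mass at $0$. For $F=F_j$ the two terms in (A.1) stay bounded, while $|F_j'(0)|\to\infty$. Hence $b'=0$.

Finally, if $\mu=0$ and $\nu\{\infty\}=0$, then $\nu=0$ and $\Lambda=0$. This forces $a=b=0$, which is excluded. ∎

### B. Proof of Theorem 3.1

Since $\kappa\le p_n/n$, it suffices to treat $n\ge n_0$ and $0<\kappa\le\varepsilon_0$. The two constants are fixed in Step 2. Put $\lambda=n/2$, and let $\varphi(S,H)$ be the indicator in (2.1).

**Step 1: the likelihood ratio.** The pair $(S_n,H_n)$ depends only on the direction of the data vector. Integrating the Gaussian density along rays gives $E_c\psi(S_n,H_n)=E_0[\psi L_c]$ for bounded $\psi$ and every $\sigma$, where
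$$L_c=\Big(1-\frac{2cS-c^2H}{n}\Big)^{-\lambda}.$$
For $\operatorname{Im}z>0>\operatorname{Im}\zeta$ define, with principal branches,
$$L_c(z,\zeta)=(1-c/z)^{-\lambda}(1-c/\zeta)^{-\lambda}=z^\lambda\zeta^\lambda(z-c)^{-\lambda}(\zeta-c)^{-\lambda}.$$
On $\{S^2<nH\}$ we have $L_c=L_c(z,\bar z)$, where $x=S/H$ and $z=x+i(n/H-x^2)^{1/2}$.

Take $w(c)=c^2(1+c^2)^{-\lambda-1}$. Then $L(z,\zeta)\in\mathcal F$ and $L^\#(\infty)=z^\lambda\zeta^\lambda$. The function $L^\#$ is jointly continuous in $c\in\bar{\mathbb R}$ and $(z,\zeta)$, and holomorphic in $(z,\zeta)$. So $\Lambda L(z,\zeta)$ is holomorphic for every Bayes functional $\Lambda$.

Every nonempty open subset of $V=\{4S^2<nH<1/4\}$ has positive probability. The data have a positive density and $(S_n,H_n)$ is continuous, so it is enough to show that each point of $V$ is attained. Take $X_t=0$ for $t\le n-3$ and $(X_{n-2},X_{n-1})=r(\cos\omega,\sin\omega)$ with $0<r<1/2$. Choose $\Delta X_n>0$ so that $Q=1$. Then $nH_n=r^2$, and $S_n$ passes from $-r\sqrt{1-r^2}$ to $r\sqrt{1-r^2}$ as $\omega$ runs from $-\pi/2$ to $\pi/2$.

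**Step 2: the two branches and their reflections.** Choose compact intervals $I_\pm$, centred at $x_\pm$ and not containing $0$, on which $q'\ne0$. Let $I_0$ be a compact interval whose interior contains $0$, $I_-$, $I_+$ and $2I_-$. Assumption 1(iii) gives $q_n(x)\ge3x^2/4$ for $|x|\ge K$. By this bound and Assumption 1(i)–(ii), we can fix $n_0$ and $\varepsilon_0<3/16$ so that the following hold for all $n\ge n_0$ and $0<\kappa\le\varepsilon_0$.

* The function $\Phi(x)=q_n(x)-\kappa x^2$ has exactly two zeros $z_\pm$, interior to $I_\pm$, and is positive outside $[z_-,z_+]$.
* For each $z\in I_0$, the equation
$$q_n(x)=\kappa z(2x-z)\tag{B.1}$$
has a unique root $x=\xi_\pm(z)$ in $I_\pm$. This root is simple, and $|\xi_\pm'(z)|\le1/8$.

The last bound comes from $\xi_\pm'=2\kappa(x-z)/(q_n'(x)-2\kappa z)$.

Put $R_\pm(z)=2\xi_\pm(z)-z$. These functions are real analytic on $I_0$, with $R_\pm'\le-3/4$. They extend holomorphically to a neighbourhood of $I_0$. On a thin open rectangle $W$ lying above $I_0$ they satisfy $\operatorname{Im}R_\pm(z)\le-\frac12\operatorname{Im}z$.

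Within $\{S^2<nH\}$, the boundary $\{Hq_n(S/H)=n\kappa\}$ consists of two analytic curves,
$$\Gamma_\pm=\Big\{(S,H)=\frac{n\kappa}{q_n(x)}(x,1):\ \pm x>\pm z_\pm\Big\}.$$
Both lie in $V$ for large $|x|$. On them $z=x+i(\Phi(x)/\kappa)^{1/2}$, so (B.1) holds. As $x\to z_\pm$, also $z\to z_\pm=\xi_\pm(z_\pm)$. Local uniqueness in the holomorphic implicit function theorem then gives $x=\xi_\pm(z)$ near this endpoint. Thus
$$\bar z=R_\pm(z)\quad\text{along an arc of }\Gamma_\pm\text{ whose }z\text{-values lie in }W.\tag{B.2}$$

**Step 3: separation.** Take closed discs $C_\pm\subset V$ centred on $\Gamma_\pm$. For a continuous $\psi$ with values in $[0,1]$ and support in $C_-\cup C_+$, the function $\varphi+(1-2\varphi)\psi$ is a rule. Its probability of selecting $k=1$ exceeds that of $\varphi$ by
$$\Delta_\psi(c)=E_0[(1-2\varphi)\psi L_c].$$
These functions form a convex set $\mathcal D$ with $\Delta_\psi^\#$ uniformly bounded. The vectors $(\Delta_\psi(0),\Delta_\psi'(0))=E_0[(1-2\varphi)\psi\,(1,S)]$ include zero and two linearly independent vectors. So Lemma A.1 applies, and its first alternative is the assertion of the theorem.

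Suppose instead that a Bayes functional $\Lambda$ is nonpositive on $\mathcal D$. Put $T(S,H)=\Lambda L$. Then $E_0[(1-2\varphi)\psi T]\le0$ for all $\psi$. Inside the discs it follows that $T\le0$ where $Hq_n<n\kappa$, and $T\ge0$ where $Hq_n>n\kappa$. Each point of $\Gamma_\pm$ is a limit of points of both kinds, along its ray from the origin. Hence $T=0$ on an arc of each branch, and by analyticity on all of $\Gamma_\pm$. By (B.2) and the identity theorem,
$$\Lambda L(z,R_\pm(z))=0\qquad\text{for all }z\in W.\tag{B.3}$$

**Step 4: the functional is a measure.** Put $c_1=R_-(0)\in2I_-$, so $c_1<0$. We apply Lemma A.2 to $F=L(z,\zeta)$, with $z=i\epsilon$, $\zeta=R_-(i\epsilon)$, $\epsilon\downarrow0$ and $\delta=\min(1,|c_1|/2)$.

Condition (a) is clear. Since $|1-c/z|\ge1$, we may take $G(c)=|1-c/\zeta|^{-\lambda}$ on $I$. Off $I$, the bound $|\zeta-c|\ge\epsilon/2$ gives
$$|F(c)|\le\Big(\frac{\epsilon|\zeta|}{|c|\,|\zeta-c|}\Big)^{\lambda}\le Cw(c).$$
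Finally, $|F'(0)|\sim\lambda/\epsilon$ and $\operatorname{Re}F''(0)\sim-\lambda(\lambda+1)/\epsilon^2$. So (A.1) holds.

On $\Gamma_\pm$ we have $T=0$, while $L_c>0$ and $L^\#(\infty)>0$. Since $\mu$ and $\nu\{\infty\}$ are not both zero, it follows that $\mu\{0\}<0$.

**Step 5: reflection of atoms.** Let $R$ be either of $R_\pm$. Let $s$ be interior to $I_0$, with $d=|R(s)-s|>0$. Put $z=s+i\epsilon$ and $\zeta=R(z)$. By (A.1) and (B.3),
$$\epsilon^\lambda\nu\{\infty\}+\int\epsilon^\lambda(z-c)^{-\lambda}(\zeta-c)^{-\lambda}d\mu(c)=0 .$$
For small $\epsilon$, both $|z-c|$ and $|\zeta-c|$ are at least $\epsilon/2$, and one of them is at least $d/3$. The integrand is therefore bounded by $C(1+|c|)^{-2\lambda}$, which is $|\mu|$-integrable. It tends to zero unless $c=s$ or $c=R(s)$. At these two points its limits are, respectively,
$$\vartheta d^{-\lambda}\qquad\text{and}\qquad\vartheta d^{-\lambda}|R'(s)|^{-\lambda}.$$
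The phase is the same in both limits: $\vartheta=e^{-i\pi\lambda/2}$ if $R(s)>s$, and $\vartheta=e^{i\pi\lambda/2}$ if $R(s)<s$. Dominated convergence gives
$$\mu\{R(s)\}=-|R'(s)|^{\lambda}\mu\{s\}.$$

With $R=R_-$ and $s=0$, this yields $\mu\{c_1\}>0$. With $R=R_+$ and $s=c_1$, it yields $\mu\{c_2\}<0$, where $c_2=2\xi_+(c_1)-c_1>0$. But $\mu$ is nonnegative away from $0$. This contradiction proves the theorem. ∎

### C. Proof of Proposition 3.4

Step 1 of Appendix B holds for $n\ge3$. The boundary now consists of the segments $\Gamma_\pm=\{S=x_\pm H,\ S^2<nH\}$, which lie in $V$ for small $H$. On them $z=x_\pm+iy$ with $y>0$. Hence (B.2) holds with $\xi_\pm\equiv x_\pm$ and $R_\pm(z)=2x_\pm-z$. Each boundary point is a limit of interior points of both selection regions, as is seen by varying $S$. Steps 3–5 then apply. ∎

### D. Proof of Theorem 3.5

**Step 1: the limit problem.** Let $dY=cY\,dr+dB$, with $Y(0)\sim\mathcal N(0,\tau)$ independent of $B$. By the invariance principle (Phillips, 1987), $(S_n,H_n)$ converges weakly to
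$$(S,H)=\Big(\tfrac12\{Y(1)^2-Y(0)^2-1\},\ \int_0^1Y^2\Big).$$
By Girsanov's theorem, the likelihood ratio against $c=0$ is $L_c=\exp(cS-c^2H/2)$. The support of $Y$ contains all continuous paths starting from $0$. So every nonempty open subset of $V=\{S>-1/2,\ H>0\}$ has positive probability.

Let $\varphi=1\{Hq(S/H)>p\}$. We check that $\{Hq(S/H)=p\}$ is a null set. Under $c=0$ write $Y(r)=Z\sin\pi r+Y^\perp(r)$, where $Z$ is the first sine coefficient of the Brownian bridge and is independent of $Y^\perp$. Given $Y^\perp$, the variable $S$ is fixed and $H$ is a nonconstant quadratic in $Z$. For fixed $S$, the function $H\mapsto Hq(S/H)$ is analytic and tends to $-\infty$ as $H\to\infty$, because $q(0)<0$. It therefore equals $p$ at no more than countably many points, which proves the claim.

It follows that $P\{\tilde k_{IC}=1\}\to E_c\varphi$. It remains to improve $\varphi$ in the limit problem by a rule that is continuous off this null set.

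**Step 2: separation.** The two branches are $\Gamma_\pm=\{p(x,1)/q(x):\pm x>\pm x_\pm\}$. They lie in $V$ for large $|x|$. Take closed discs $C_\pm\subset V$ centred on them. Choose $H_1>0$ so that $H>2H_1$ on both discs, and also on the part of each branch that runs from the centre of its disc to $H=\infty$.

Let $\psi_0\not\equiv0$ be continuous, with values in $[0,1]$ and compact support in $V\cap\{H<H_1,\ x_-<S/H<x_+\}$. On this set $\varphi=0$. Define
$$\Delta_0(c)=E_0[\psi_0L_c],\qquad w(c)=\frac{c^2}{1+c^2}\Delta_0(c).$$
Then $\Delta_0^\#(\infty)=1$, and $w(c)\ge C^{-1}\exp(-C|c|-c^2H_1/2)$ for $|c|\ge1$. Hence, for complex $(S,H)$ with $\operatorname{Re}H>H_1$, we have $L\in\mathcal F$ and $L^\#(\infty)=0$. On this domain $\Lambda L$ is holomorphic for every Bayes functional.

Consider the rules $\varphi+(1-2\varphi)\psi+t\psi_0$, with $\psi$ as in Appendix B and $t\in[0,1]$. Lemma A.1 applies to the functions $\Delta_\psi+t\Delta_0$, and its first alternative proves the theorem. Suppose the second alternative holds. Then $\Lambda\Delta_0\le0$. As in Step 3 of Appendix B, $\Lambda L$ vanishes on an arc of each branch through the centre of its disc. By analyticity it vanishes along that branch up to $H=\infty$.

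**Step 3: reflection.** The zeros of $q$ are simple, so $q$ has a holomorphic local inverse at each of them. For large $H$ the branches are therefore $S=b_\pm(H)$, where
$$b_\pm(H)=x_\pm H+\beta_\pm+O(1/|H|),\qquad\beta_\pm\in\mathbb R,$$
and $b_\pm$ is holomorphic for large $|H|$. Fix a large $u$ and put
$$F_v^\pm(c)=\exp\{c\,b_\pm(u+iv)-c^2(u+iv)/2\}.$$
The identity theorem gives $\Lambda F_v^\pm=0$ for all real $v$. We have $|F_v^\pm(c)|\le\exp(C|c|-c^2u/2)$. For fixed $c$, as $v\to\infty$,
$$F_v^\pm(c)=G_\pm(c)e^{iv\omega_\pm(c)}+o(1),\qquad\omega_\pm(c)=c(2x_\pm-c)/2,$$
where $G_\pm(c)=\exp\{c(x_\pm u+\beta_\pm)-c^2u/2\}>0$.

Apply Lemma A.2 with $\delta=\min(1,|x_-|)$ and
$$F_j=\frac1j\int_j^{2j}F_v^-dv,\qquad G_j=\frac1j\int_j^{2j}|F_v^-|\,dv.$$
Condition (a) holds because $\omega_-\ne0$ on $I\setminus\{0\}$. Condition (b) holds because $\operatorname{Re}b_-(u+iv)$ is bounded. Condition (c) holds because $(F_v^-)'(0)=ix_-v+O(1)$ and $\operatorname{Re}(F_v^-)''(0)=-x_-^2v^2+O(v)$. So (A.1) holds.

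If $\mu=0$, then $\nu\{\infty\}=\Lambda\Delta_0\le0$, contrary to Lemma A.2. Thus $\mu\ne0$. Since $\int L_c\,d\mu=0$ at a point of $\Gamma_+$, we get $\mu\{0\}<0$.

For $s\ne x_\pm$, multiply the identity $\int F_v^\pm d\mu=0$ by $e^{-iv\omega_\pm(s)}$ and average over $v\in[j,2j]$. Let $j\to\infty$. The equation $\omega_\pm(c)=\omega_\pm(s)$ has the two roots $s$ and $2x_\pm-s$, so dominated convergence gives
$$G_\pm(s)\mu\{s\}+G_\pm(2x_\pm-s)\mu\{2x_\pm-s\}=0 .$$
The lower sign with $s=0$ gives $\mu\{2x_-\}>0$. The upper sign with $s=2x_-$ then gives $\mu\{2x_+-2x_-\}<0$, a contradiction. ∎

### E. Proof of Theorem 4.1

Take standard normal errors and $X_0=0$. Put $D=n^{-2}\sum X_{t-1}^2$ and $M=n^{-1}\sum X_{t-1}u_t$, so that $n(\hat\rho-1)=c+M/D$. Write $g_n(c)=h_n(c)-c$ and $m_n(c)=E_cD^{-1}$. In the limit model we use the same letters for $D=\int_0^1J_c^2$ and $M=\int_0^1J_c\,dB$, and write $m(c)=E_cD^{-1}$.

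**Step 1: negative moments.** Let $N=n-1$, and let $A_\rho$ be the $N\times N$ matrix with ones on the diagonal and $-\rho$ on the subdiagonal. Then $(X_1,\dots,X_N)'=A_\rho^{-1}(u_1,\dots,u_N)'$ and
$$E\exp(-tn^2D)=\det(A_\rho'A_\rho+2tI)^{-1/2}.$$
For $\rho\neq0$, $A_\rho$ is conjugate to $A_1$ by $\operatorname{diag}(\rho^i)$, so every minor of $A_\rho$ is a monomial in $\rho$. By the Cauchy–Binet formula, the determinant above is a polynomial in $\rho^2$ of degree at most $N$ with nonnegative coefficients. Integrating over $t$ gives two facts:

* every negative moment of $D$ is even in $\rho$ and nonincreasing in $|\rho|$;
* $|\rho|^NE D^{-1}$ is nondecreasing in $|\rho|$.

Let $0\le\rho\le1$. The $j$th smallest singular value of $A_1$ is $2\sin\{(2j-1)\pi/(4N+2)\}\le\pi j/n$. Since $A_\rho=\rho A_1+(1-\rho)I$, the $j$ smallest singular values of $A_\rho$ are at most $(|c|+\pi j)/n$. Hence $D$ is stochastically at least $\chi^2_j/(|c|+\pi j)^2$.

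Take $j=9+\lfloor|c|/2\rfloor$, which is at most $N$ when $n\ge20$. As $E(\chi_j^2)^{-4}\le Cj^{-4}$, we obtain
$$(E_cD^{-4})^{1/4}\le C(1+|c|).\tag{E.1}$$
By the first fact above, (E.1) holds for all $c$. By Fatou's lemma it also holds in the limit model. The variable $M$ is a centred Gaussian quadratic form with $E_cM^2=E_cD$. All its moments are therefore bounded, uniformly in $n$, on bounded sets of $c$.

**Step 2: parts (i) and (iii) of Assumption 1.** With known variance, the likelihood ratio at $c+i\eta$ has modulus $e^{\eta^2D/2}$ times its value at $c$. For small $\eta$, $E_ce^{\eta^2D}$ is locally bounded. So any statistic $U$ with locally bounded second moment has an analytic mean, with derivative $E_c[UM]$. Using $E_cM=0$, we get
$$g_n=m_n',\qquad h_n'(c)=E_c[M^2/D]>0,\tag{E.2}$$
and the same identities hold in the limit model. The first identity is classical; see Liptser and Shiryaev (2001, Chapter 17).

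The variables $M/D$ and $M^2/D$ are bounded in $L^2$ for bounded $c$, and they converge weakly along any sequence $c_n\to c$. Thus $h_n\to h$ and $h_n'\to h'$ uniformly on bounded sets.

Next we show that
$$|g_n(c)|\le C(1+|c|)^{1/2}\qquad\text{for all }c\text{ and }n\ge20.\tag{E.3}$$
For $0\le\rho\le1$ we have $E_cM^2=E_cD\le\min(1,1/|c|)$, so (E.3) follows from (E.1) and the Cauchy–Schwarz inequality. For $\rho\ge1$, the two facts in Step 1 give $0\le-m_n'(c)\le m_n(c)\le m_n(0)\le C$. The case $\rho<0$ follows because $|g_n|$ is even in $\rho$.

The bound (E.3) passes to $g$. Hence $h_n$ and $h$ are increasing bijections with analytic inverses, and part (i) holds. At $x=h_n(c)$ we have
$$\frac{|f_n(x)-x|}{|x|}=\frac{|g_n(c)|}{|c+g_n(c)|}.$$
This tends to zero as $|x|\to\infty$, uniformly in $n$. Part (iii) follows, and so does $q(x)/x^2\to1$.

**Step 3: reduction of part (ii).** Recall that $q(h(c))=c\,(c+2g(c))$. By Step 1, $g_n\le0$ when $\rho>0$, so $g\le0$. Also $g(0)\approx-1.78$ is negative; it is the mean of the Dickey–Fuller coefficient distribution (see Phillips, 2012). Thus $x_-=h(0)<0$ is a simple zero of $q$.

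The function $c+2g(c)$ is negative for $c\le0$, tends to $+\infty$ as $c\to+\infty$, and has derivative $2h'-1$. It therefore suffices to prove
$$c>0\ \text{ and }\ g(c)=-c/2\quad\Longrightarrow\quad h'(c)>1/2.\tag{E.4}$$
Indeed, every zero of $c+2g(c)$ is then a simple upcrossing. So there is exactly one zero $c_+$, and $x_+=h(c_+)=c_+/2>0$.

**Step 4: proof of (E.4) for $c\ge2.4$.** With $\gamma=(c^2+2t)^{1/2}$, the Laplace transform of $D$ is (Liptser and Shiryaev, 2001, Chapter 17)
$$E_ce^{-tD}=e^{-c/2}\{\cosh\gamma-(c/\gamma)\sinh\gamma\}^{-1/2}.$$
The expression in braces is at least $e^\gamma(\gamma-c)/(2\gamma)$. Integrate over $t$ and substitute $\gamma=c+s$. With $Z$ standard normal, this gives
$$m(c)\le\sqrt2\,e^{-c}\int_0^\infty(c+s)^{3/2}s^{-1/2}e^{-s/2}ds=2\sqrt\pi\,e^{-c}E(c+Z^2)^{3/2}\le2\sqrt\pi\,e^{-c}(c^2+2c+3)^{3/4}.$$
The last bound decreases in $c$ and is below $2.3$ at $c=2.4$. By (E.2) and the Cauchy–Schwarz inequality, $g^2\le h'm$. So $g(c)=-c/2$ implies $h'(c)\ge1.44/2.3>1/2$.

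**Step 5: proof of (E.4) for $0<c\le2.4$.** Write $J_c(1)=v(c)^{1/2}Z$, where $v(c)=\int_0^1e^{2cr}dr$. The conditional mean of the score $M$ given $J_c(1)$ is the score of $J_c(1)$. Therefore
$$E[M\mid Z]=\theta(c)(Z^2-1),\qquad\theta(c)=\frac{v'(c)}{2v(c)}=\frac1{1-e^{-2c}}-\frac1{2c}.$$
The function $\theta$ increases because $v$ is log-convex, and $\theta(0+)=1/2$.

By normality, $E[D\mid Z]=a_0+a_1Z^2$ with $a_0,a_1\ge0$. The sum of the coefficients is
$$\alpha(c)=E_cD=\frac{e^{2c}-1-2c}{4c^2},$$
which also increases. Itô's formula gives $M=(vZ^2-1)/2-cD$. Comparing conditional means at $Z=0$ shows that $a_0=(\coth c-1/c)/(2c)\le1/6$.

Let $U=e^{-4Z^2}-1/27$. Direct integration gives $E[(Z^2-1)U]=-8/27$ and
$$EU^2=17^{-1/2}-\tfrac2{81}+\tfrac1{729}<2.5\big(\tfrac8{27}\big)^2,\qquad E[Z^2U^2]=17^{-3/2}-\tfrac1{729}<0.15\big(\tfrac8{27}\big)^2 .$$
By the Cauchy–Schwarz inequality,
$$h'(c)\ge\frac{(E[MU])^2}{E[DU^2]}\ge\frac{\theta^2}{2.5a_0+0.15a_1}\ge\frac{\theta(c)^2}{0.392+0.15\,\alpha(c)} .$$
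On each interval in the table we bound $\theta$ by its value at the left endpoint and $\alpha$ by its value at the right endpoint.

| Range of $c$ | $\theta\ge$ | $\alpha\le$ | $2\theta^2\ge$ | $0.392+0.15\alpha\le$ |
|---|---|---|---|---|
| $(0,\,0.4]$ | 0.500 | 0.67 | 0.500 | 0.493 |
| $[0.4,\,1.4]$ | 0.565 | 1.62 | 0.638 | 0.635 |
| $[1.4,\,2]$ | 0.707 | 3.11 | 0.999 | 0.859 |
| $[2,\,2.4]$ | 0.768 | 5.03 | 1.179 | 1.147 |

In every row the fourth column exceeds the fifth, so $h'>1/2$ on $(0,2.4]$. This proves (E.4), and Assumption 1 holds. The three standard penalties are $o(n)$, so the two conclusions follow from Theorems 3.1 and 3.5. ∎

### F. Proof of Proposition 4.3

Put $x=S/H$. As in Step 1 of Appendix D, the two criteria select $k=1$ in the limit on the sets $\breve A=\{Hq(x)>p\}$ and $\hat A=\{Hx^2>p'\}$.

If $p'\le p$, then $\breve A\subset\hat A$, because $q(x)\le x^2$. The difference contains the open subset $\{0<x<x_+,\ H>p'/x^2\}$ of $V$, which has positive probability. This proves part 1.

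Now let $p'>p$. On $\hat A\setminus\breve A$ we have $q(x)/x^2<p/p'$. Since $q(x)/x^2\to1$ as $|x|\to\infty$, there is a constant $K'$ such that $|x|\le K'$ on this set. Hence $H>H_2:=p'/K'^2$ there. For $|c|\ge2K'$, bounding the likelihood ratio gives
$$P_c(\hat A\setminus\breve A)\le\exp\{H_2(K'|c|-c^2/2)\}.$$

On the other hand, $\breve A\setminus\hat A$ contains all points with $x$ large and positive and $p/q(x)<H<p'/x^2$. It therefore contains a disc in $V\cap\{H<H_2/2\}$, and
$$P_c(\breve A\setminus\hat A)\ge C^{-1}\exp(-C|c|-c^2H_2/4).$$
For large $|c|$ this lower bound exceeds the preceding upper bound, which proves part 2. ∎

## References

Anderson, T. W. (1960). A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics* 31, 165–197.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Annals of Mathematical Statistics* 26, 21–36.

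Brown, L. D. and Marden, J. I. (1989). Complete class results for hypothesis testing problems with simple null hypotheses. *Annals of Statistics* 17, 209–235.

Davis, P. J. (1974). *The Schwarz Function and Its Applications*. Mathematical Association of America.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics* 8, S85–S118.

Lerche, H. R. (1986). *Boundary Crossing of Brownian Motion*. Springer.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes II: Applications*, 2nd ed. Springer.

MacKinnon, J. G. and Smith, A. A. (1998). Approximate bias correction in econometrics. *Journal of Econometrics* 85, 205–230.

Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika* 74, 535–547.

Phillips, P. C. B. (2008). Unit root model selection. *Journal of the Japan Statistical Society* 38, 65–74.

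Phillips, P. C. B. (2012). Folklore theorems, implicit maps, and indirect inference. *Econometrica* 80, 425–454.

Ploberger, W. (2004). A complete class of tests when the likelihood is locally asymptotically quadratic. *Journal of Econometrics* 118, 67–94.

Ploberger, W. (2008). Admissible and nonadmissible tests in unit-root-like situations. *Econometric Theory* 24, 15–42.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41, 1410–1429.

Smith, A. A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. *Journal of Applied Econometrics* 8, S63–S84.

Tao, Y. and Yu, J. (2017). Model selection for explosive models. arXiv:1703.02720.
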